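\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Adaptive Relaxation Gives the Extended Bregman-Kaczmarz Method Polylogarithmic Complexity at Fixed Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With its usual constant or adaptive relaxation, the randomized averaging block extended Bregman-Kaczmarz iteration can need of order $1/\eps$ steps to reach error $\eps$, even for a $1\times1$ matrix. We show that a different choice of the relaxation parameters alone removes this polynomial cost. Fix a matrix of rank $d$ and any block partitions. For every finite strongly convex objective, and every strongly convex misfit with Lipschitz gradient, a randomized rule driven by the full residual reaches error $\eps$ with high probability in $\log^d(1/\eps)$ iterations, up to a power of $\log\log(1/\eps)$. No error bound is assumed. The exponent $d$ is optimal for the one-block iteration, among all rules that use local information at the iterates and keep the dual iterates bounded. If only $q$ directions are degenerate, through nonsmoothness or small singular values, the exponent drops to $q+1$ whatever the rank. As a special case, gradient descent with positive stepsizes minimizes every smooth convex function with a minimizer in polylogarithmically many steps in fixed dimension. The constants grow rapidly with the exponent, and the results are theoretical.
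\end{abstract}

\section{Introduction}
We study the combined optimization problem
\begin{equation}\label{eq:main}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad Ax=\hat y,\qquad \hat y=\arg\min_{y\in\mathcal R(A)}g^*(b-y),
\end{equation}
where $A\in\R^{m\times n}$ has rank $d\ge1$. Throughout, $f:\R^n\to\R$ is $\mu_f$-strongly convex, and $g:\R^m\to\R$ is $\mu_g$-strongly convex with an $L_g$-Lipschitz gradient. The solution is denoted by $\hat x$. With $g=\frac12\|\cdot\|_2^2$, the choice $f=\lambda\|\cdot\|_1+\frac12\|\cdot\|_2^2$ gives sparse least squares, and $\lambda=0$ gives minimum-norm least squares. Group norms, total variation and the nuclear norm may replace $\|\cdot\|_1$.

The randomized averaging block extended Bregman-Kaczmarz (RABEBK) iteration solves \eqref{eq:main} by sampling blocks of rows and columns. Each update has one free scalar, its relaxation parameter. Dong, Xiao, Yin and Yin \cite{DXYY} choose these scalars from the residual and observe faster convergence, but the rate they prove is that of the best constant relaxation. This raises the question treated here: \emph{how much can be gained by adapting the relaxation parameters, if nothing else in the iteration is changed?}

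A scalar example shows what there is to gain. Let $A=1$, $b=2\eps$, $f(x)=|x|+x^2/2$ and $g(z)=z^2/2$, so that $\hat x=2\eps$. The admissible parameters of \cite{DXYY} then lie in $[0,2]$. In the iteration \eqref{eq:iteration} below, $|z_k^*|\le b$, and $x_k^*$ moves by at most $8\eps$ per step while $x_k=0$. Hence $x_k=0$ for all $k\le1/(8\eps)$.

\subsection{Background and related work}
The randomized Kaczmarz method \cite{SV} was extended to inconsistent systems in \cite{ZF}, and block averaging with extrapolated steps was developed in \cite{Necoara,DSS}. For nonsmooth $f$, linear rates were proved in \cite{SL,SLTW} and, more recently, in \cite{DXYY,LDY}. They rest on an error bound, usually derived from calmness, linear regularity and linear growth of $\partial f$. For sparse least squares its constant involves the smallest nonzero entry of $\hat x$ and the singular values of all column submatrices of $A$. Without an error bound, the guarantees for the Bregman distance are $O(1/k)$, or $O(1/k^2)$ with momentum \cite{TNL}. The ``kicking'' device of \cite{OMDY} skips stagnation phases of the linearized Bregman method by long steps.

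With one block, the iteration is gradient descent on a smooth convex dual function. Predetermined stepsizes then achieve the silver rate \cite{AP}, which is nearly optimal for them \cite{YL}. Adaptive and random stepsizes improve on it \cite{Break}. These bounds are dimension-free and polynomial in $1/\eps$.

Polylogarithmic bounds by stepsizes alone are known under additional structure. Normalized steps of geometrically decreasing length converge linearly under an angle condition \cite{Goffin}. Kelner et al.\ \cite{BSLS} interleave big and little steps recursively, for sums of well-conditioned functions on orthogonal subspaces with known curvature scales. Davis, Drusvyatskiy and Jiang \cite{DDJ} alternate short steps with Polyak steps, and prove local nearly linear convergence under fourth-order growth. These are the closest results, and we take from them the idea of letting short steps prepare a long one. To our knowledge, no such bound was known for arbitrary smooth convex functions in dimension two or more.

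Cutting-plane methods need only $O(d\log(1/\eps))$ gradients \cite{NY}, but they may query any point. A relaxation rule can only move along the direction it is given.

\subsection{Main contributions}
\begin{enumerate}
\item We construct a nested relaxation rule that solves \eqref{eq:main} with high probability in $M^d(\log M)^{O(1)}$ iterations, for a fixed matrix and fixed partitions. Here $M=O(\log(\Gamma/\eps))$ and $\Gamma$ bounds the size of the data (Theorem~\ref{thm:main}). The rule uses the full residual. It requires no error bound, separability or smoothness of $f$.
\item If all but $q$ directions are well conditioned, the exponent $d$ can be replaced by $q+1$. A polylogarithmic bound with a larger exponent holds even when each relaxation parameter is a number drawn in advance, divided by the residual norm. These results follow from a theorem on normalized stochastic gradient descent (Theorem~\ref{thm:sgd}).
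\item For $A=I_d$ and one row block, every rule based on local information that keeps the dual iterates bounded needs $\Omega((M/\log M)^d)$ iterations in the worst case (Theorem~\ref{thm:lower}). In this class the optimal exponent is therefore exactly $d$.
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:method} recalls the iteration and defines the new rule. Section~\ref{sec:analysis} proves the upper bounds and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
Unmarked norms are Euclidean or spectral. The closed ball with center $w$ and radius $R$ is $\Ball(w,R)$, and $P_V$ is the orthogonal projector onto a subspace $V$. The nonzero singular values of $A$ are $\sigma_1(A)\ge\dots\ge\sigma_d(A)$.

We use standard conjugate duality. The gradients of $f^*$ and $g^*$ are Lipschitz with constants $1/\mu_f$ and $1/\mu_g$, the function $g^*$ is $1/L_g$-strongly convex, and $x=\nabla f^*(x^*)$ if and only if $x^*\in\partial f(x)$.

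We also use the maximal Azuma--Hoeffding inequality. The form below follows from the maximal inequality for the nonnegative supermartingale $\exp(\vartheta\sum Y_k-\frac12\vartheta^2\sum c_k^2)$.

\begin{lemma}\label{lem:azuma}
Let $Y_k$ be real martingale differences with $|Y_k|\le c_k$, where $c_k$ is predictable and $\sum c_k^2\le c^2$ surely. With probability at least $1-\delta$, all partial sums of the $Y_k$ are at most $c\sqrt{2\ln(1/\delta)}$.
\end{lemma}

\section{The Proposed Method}\label{sec:method}

\subsection{Review of the RABEBK iteration}
Partition the rows and the columns of $A$ into nonzero blocks. Start from $z_0^*=b$ and $x_0^*=0$, and put $z_k=\nabla g^*(z_k^*)$ and $x_k=\nabla f^*(x_k^*)$. Iteration $k$ draws a column block $\mathcal J$ and a row block $\mathcal I$ independently, with probabilities proportional to their squared Frobenius norms, and sets
\begin{equation}\label{eq:iteration}
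\begin{aligned}
z_{k+1}^*&=z_k^*-\frac{\alpha_k^{(z)}}{\|A_{:,\mathcal J}\|_F^2}A_{:,\mathcal J}(A_{:,\mathcal J})^\top z_k,\\
x_{k+1}^*&=x_k^*-\frac{\alpha_k^{(x)}}{\|A_{\mathcal I,:}\|_F^2}(A_{\mathcal I,:})^\top\bigl(Ax_k-b+z_{k+1}^*\bigr)_{\mathcal I}.
\end{aligned}
\end{equation}
Let $B\ge1$ be the reciprocal of the smallest block probability.

Both updates are stochastic gradient steps in a space $E$ of dimension $d$. For the first, write $z^*=b-Aw$ with $w\in E=\mathcal R(A^\top)$. For the second, with $y=b-z^*\in\mathcal R(A)$ held fixed, write $x^*=A^\top w$ with $w\in E=\mathcal R(A)$. The functions
\begin{equation}\label{eq:duals}
\Psi_z(w)=g^*(b-Aw),\qquad \Psi_x(w)=f^*(A^\top w)-\ip{y}{w}
\end{equation}
have the residuals $r=-A^\top z$ and $r=Ax-y$ as their gradients.

We choose the relaxation parameter in the form
\begin{equation}\label{eq:alpha}
\alpha_k=\eta_k\,\|A\|_F^2/\|r_k\|,
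\end{equation}
where the \emph{step length} $\eta_k>0$ is fixed before the block is drawn. Let $\tilde r_k$ be $r_k$ with the entries outside the sampled block set to zero, divided by the probability of that block. Put $\xi_k=P_E\tilde r_k/\|r_k\|$. Either update then reads
\begin{equation}\label{eq:sgd}
w_{k+1}=w_k-\eta_k\xi_k,\qquad \mathbb E[\xi_k\mid\text{past}]=\nu_k:=\nu(w_k),\qquad\|\xi_k\|\le B,
\end{equation}
where $\nu=\nabla\Psi/\|\nabla\Psi\|$. The conditional law of $\xi_k$ depends only on $w_k$. Where the gradient vanishes we set $\nu=\xi=0$.

\subsection{Nested adaptive relaxation}
We define the rule for any process \eqref{eq:sgd} in which $\Psi:E\to\R$ is convex with an $L$-Lipschitz gradient. To exploit well-conditioned directions, we fix a subspace $S\subseteq E$ and a number $\chi\ge1$ such that
\begin{equation}\label{eq:partial}
w\mapsto\Psi(w)-\frac{L}{2\chi}\|P_Sw\|^2\quad\text{is convex},
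\end{equation}
and put $q=\dim S^\perp$ and $D=\min\{q+1,d\}$. \emph{This is no restriction}: one may always take $S=\{0\}$, $\chi=1$ and $q=D=d$.

Progress is slow when the observed gradients are nearly orthogonal to the way down, so that they lie near a hyperplane. We then work within that hyperplane at finer and finer scales, until a gradient points out of it, and take a long step at that moment. The work within the hyperplane is a problem of one dimension less. The hyperplane is unknown, so the moment is guessed at random.

A procedure that selects step lengths has \emph{budget} $\sigma$ if $\sum\eta_k^2\le\sigma^2$ surely. Its \emph{length} is $\sum\eta_k$. Fix an integer $M\ge1$ and write
\[
\kappa(\delta)=17B\sqrt{\ln(3/\delta)}.
\]
We define \emph{probes} $\mathcal P_j(R,\sigma)$ of budget $\sigma$, for $0<\sigma\le R$, together with constants $\zeta_j,p_j\in(0,1]$. The probe $\mathcal P_0$ makes no step, and $\zeta_0=p_0=1$. Given $\mathcal P_j$, the next probe is built in three parts. Every call uses fresh randomness.

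\paragraph{Batch.} For $0<\sigma\le h\le R$, put
\begin{equation}\label{eq:batch}
\begin{gathered}
\varrho=\frac{\zeta_jh}{64},\qquad
\theta=\frac{\varrho^2}{512\chi R^2},\qquad
Q=\frac{2h^2}{\varrho}\Bigl(\frac{17R}{\varrho}\Bigr)^q+\frac{3R}{\theta},\\
\bar\sigma=\min\Bigl\{\sigma,\frac{\varrho^2}{252\,\kappa(p_j/8)R}\Bigr\},\qquad
\Delta=\frac{p_j\bar\sigma^2}{48Q},\qquad
N=\Bigl\lceil\frac{8Q}{p_j\Delta}\Bigr\rceil.
\end{gathered}
\end{equation}
The batch $\mathcal B_j(R,h,\sigma)$ consists of $N$ \emph{rounds}. A round is one step of length $\Delta$, then the probe $\mathcal P_j(2R,\Delta)$, then another step of length $\Delta$. Since $N\le16Q/(p_j\Delta)$, we have $3N\Delta^2\le\bar\sigma^2$, so the batch has budget $\bar\sigma$.

\paragraph{Sweep.} Put $\gamma=1/(512\,\kappa(1/(4M)))$, $\ell_j=\lceil4\ln(4M)/p_j\rceil$ and $h_l=2^{-l}h$. The sweep $\mathcal W_j(h)$ has stages $l=0,\dots,M-1$. Stage $l$ consists of $\ell_j$ batches
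\[
\mathcal B_j\bigl(2h_l,\;h_{l+1},\;\gamma h_l/\sqrt{\ell_j}\bigr).
\]
Thus stage $l$ has budget $\gamma h_l$, and the sweep has budget $h$. All lengths in the construction scale linearly. Hence stage $l$ has length at most $\Lambda_jh_l$, where $\Lambda_j$ does not depend on $h$ or $l$. We compute $\Lambda_j$ by counting every nested batch and sweep in full, and set
\[
\zeta_{j+1}=\min\{\zeta_j/64,\;1/(1536\Lambda_j)\}.
\]
Some of the points visited by a sweep, its endpoints included, are \emph{marked}. There are two variants.
\begin{enumerate}
\item[(a)] A point is marked if its vector $P_{S^\perp}\nu$ is farther than $\zeta_{j+1}$ from those of all points marked earlier in this sweep. By volume comparison there are at most $K_j=\lfloor(1+2/\zeta_{j+1})^q\rfloor$ marks.
\item[(b)] Every point is marked, and $K_j$ is one plus the largest possible number of steps in a sweep.
\end{enumerate}

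\paragraph{Probe.} The probe $\mathcal P_{j+1}(R,\sigma)$ uses the batch $\mathcal B_j(R,\sigma/2,\sigma/2)$. It draws a round $\iota$ of this batch and an index $J\in\{1,\dots,K_j+1\}$, uniformly and independently. It then does one of the following, each with probability $1/3$.
\begin{enumerate}
\item Run the whole batch.
\item Run the batch until the probe inside round $\iota$ ends.
\item Run the batch until round $\iota$ is about to start. Then run $\mathcal W_j(\sigma/2)$ up to its $J$-th mark, or to its end if there is no such mark.
\end{enumerate}
Stopping a sweep also stops the procedures nested in it. We set $p_{j+1}=p_j/(8(K_j+1))$. Note that $\zeta_{j+1}$ and $p_{j+1}$ do not depend on $R$ or $\sigma$.

Finally, for a radius $R$, a tolerance $\eps_0$ and $\delta\in(0,1/2]$, the \emph{nested rule} runs
\begin{equation}\label{eq:rule}
\mathcal P_D\Bigl(4R,\frac{R}{10\,\kappa(\delta/2)\sqrt\ell}\Bigr)\quad\text{a total of}\quad\ell=\bigl\lceil\ln(2/\delta)/p_D\bigr\rceil\ \text{times},
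\end{equation}
and stops as soon as $\|\nabla\Psi(w_k)\|\le\eps_0$. In variant (b) the whole sequence $(\eta_k)$ can be drawn in advance, and $S$ need not be known. Algorithm~\ref{alg:main} applies the rule to \eqref{eq:main}.

\begin{algorithm}[ht]
\caption{RABEBK with nested adaptive relaxation}\label{alg:main}
\begin{algorithmic}[1]
\Require accuracy $\eps\in(0,1]$, data bound $\Gamma\ge2$, confidence parameter $\delta$, and $q,\chi$.
\State Set $R=\Gamma^2$, $\eps_0=\eps^2/(8\Gamma^5)$, $M=\lceil\log_2(8\Gamma^{10}/\eps^2)\rceil$, $z_0^*=b$ and $x_0^*=0$.
\State Run \eqref{eq:iteration} with $\alpha_k^{(x)}=0$, taking $\alpha_k^{(z)}$ from \eqref{eq:alpha} and the nested rule for $\Psi_z$.
\State Continue with $\alpha_k^{(z)}=0$, taking $\alpha_k^{(x)}$ from \eqref{eq:alpha} and the nested rule for $\Psi_x$.
\State \Return the last iterate $x$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
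The rule uses the full residual, at the cost of one product with $A$ or $A^\top$ per step. With block access only, one can set the relaxation to zero until every block has been sampled. This adds at most $B(1+\ln B)$ iterations per step in expectation.
\end{remark}

\section{Convergence Analysis}\label{sec:analysis}
We first analyze \eqref{eq:sgd} under \eqref{eq:partial}. Each procedure is considered without interruption from outside, and its starting point is called $w_0$. Convexity gives
\begin{equation}\label{eq:minty}
\Psi(u)\le\Psi(w)\quad\Longrightarrow\quad\ip{\nu(w)}{w-u}\ge0.
\end{equation}

\begin{definition}
Let $u_h(w)$ be the minimizer of $\Psi$ over $\Ball(w,h)$ that is nearest to $w$, and let $V$ be a subspace of $E$. The point $w$ is
\begin{itemize}
\item \emph{terminal} if $\|\nabla\Psi(w)\|\le\eps_0$;
\item \emph{$(V,\zeta)$-transversal} if $\|P_{V^\perp}\nu(w)\|\ge\zeta$;
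\item \emph{$(h,V)$-settled} if $\|P_V(w-u_h(w))\|\le h/8$.
\end{itemize}
A run of $\mathcal P_j(R,\sigma)$ \emph{succeeds for $V$} if it visits a terminal point, or leaves $\Ball(w_0,R)$, or ends at a $(V,\zeta_j)$-transversal point.
\end{definition}

Let $\mathcal V_j$ be the family of subspaces of $E$ that contain $S$ and have codimension $D-j$. The key statement is the following.

\begin{proposition}\label{prop:probe}
Let $0\le j\le D$ and $0<\sigma\le\min\{R,2^M\eps_0/L\}$. For every starting point and every $V\in\mathcal V_j$, the probe $\mathcal P_j(R,\sigma)$ succeeds for $V$ with probability at least $p_j$.
\end{proposition}

The proof is by induction on $j$. We begin with two elementary estimates.

\begin{lemma}\label{lem:fejer}
Let the step lengths be predictable with budget $\sigma$. Let $P$ be an orthogonal projector, let $\kappa=\kappa(\delta)$, and suppose $\kappa\sigma\le R$. With probability at least $1-\delta$, the following holds for all $u\in\Ball(w_0,2R)$ and all times $a\le e$ such that $w_a,\dots,w_{e-1}\in\Ball(w_0,R)$:
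\begin{gather}
\Bigl\|\sum_{a\le k<e}\eta_k(\xi_k-\nu_k)\Bigr\|\le\kappa\sigma,\label{eq:noise}\\
\|P(w_e-u)\|^2+2\sum_{a\le k<e}\eta_k\ip{\nu_k}{P(w_k-u)}\le\|P(w_a-u)\|^2+7\kappa\sigma R.\label{eq:fejer}
\end{gather}
\end{lemma}

\begin{proof}
Put $\omega_k=\eta_k(\xi_k-\nu_k)$, $X_k=\sum_{i<k}\omega_i$ and $t=2B\sigma\sqrt{2\ln(3/\delta)}$. Then $\|\omega_k\|\le2B\eta_k$ and $2B\sigma\le t\le\kappa\sigma/6$. Apply Lemma~\ref{lem:azuma}, with failure probability $\delta/3$ each, to
\[
\ip{\omega_k}{X_k}\mathbf 1_{\{\|X_k\|\le3t\}}\qquad\text{and}\qquad\pm\ip{\omega_k}{P(w_k-w_0)}\mathbf 1_{\{\|w_k-w_0\|\le R\}}.
\]
Their partial sums are at most $3t^2$ and $Rt$, respectively. If $X_0,\dots,X_{k-1}$ have norm at most $3t$, then $\|X_k\|^2\le6t^2+4B^2\sigma^2\le9t^2$. So $\|X_k\|\le3t$ for all $k$, which gives \eqref{eq:noise}.

Now expand $\|P(w_{k+1}-u)\|^2$, sum over $k$, and split $w_k-u=(w_k-w_0)+(w_0-u)$ in the noise term. The error is at most $2(2Rt+2R\cdot6t)+B^2\sigma^2\le7\kappa\sigma R$.
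\end{proof}

\begin{lemma}\label{lem:bottom}
If $\Psi(u)\le\min_{\Ball(w,h)}\Psi$ and $\|\nabla\Psi(w)\|\ge Lh$, then $\ip{\nu(w)}{w-u}\ge h/2$. In particular, if $h\le\eps_0/L$, every $(h,V)$-settled point is terminal or $(V,3/8)$-transversal.
\end{lemma}

\begin{proof}
Let $G=\|\nabla\Psi(w)\|$ and $\nu=\nu(w)$. By convexity and smoothness,
\[
G\ip{\nu}{w-u}\ge\Psi(w)-\Psi(u)\ge\Psi(w)-\Psi(w-h\nu)\ge hG-Lh^2/2\ge hG/2.
\]
For a settled point and $u=u_h(w)$ we also have $\ip{\nu}{w-u}\le h/8+h\|P_{V^\perp}\nu\|$.
\end{proof}

The next lemma is the heart of the argument. Its conclusion does not weaken as the budget shrinks. The separation property in Step~3 is a robust form of the self-contractedness of convex gradient flows \cite{DLS}.

\begin{lemma}\label{lem:batch}
Assume Proposition~\ref{prop:probe} for $j$. Let $V\in\mathcal V_{j+1}$ and $\sigma\le2^M\eps_0/L$. Run $\mathcal B_j(R,h,\sigma)$, and let $\iota$ be an independent uniform round. Consider the events
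\begin{itemize}
\item[$\mathcal A$:] the batch visits a terminal point or leaves $\Ball(w_0,R)$;
\item[$\mathcal T$:] the probe in round $\iota$ ends at a $(V,\zeta_j/32)$-transversal point;
\item[$\mathcal S$:] round $\iota$ starts at an $(h,V)$-settled point.
\end{itemize}
Then $\Prob(\mathcal A)+\Prob(\mathcal T)+\Prob(\mathcal S)\ge3p_j/4$.
\end{lemma}

\begin{proof}
Write $\zeta=\zeta_j$, $p=p_j$ and $W=V\cap S^\perp$. We use the notation of \eqref{eq:batch}.

\emph{Step 1: low points.} Let $u^*$ minimize $\Psi$ over $\Ball(w_0,2R)$. Call $w\in\Ball(w_0,R)$ \emph{low} if $\ip{\nu(w)}{w-u^*}\le\theta R$, and \emph{high} otherwise. Since $\theta<1/2$, Lemma~\ref{lem:bottom} with radius $R$ shows that a low point has $\|\nabla\Psi(w)\|<LR$. Hence $\Psi(w)-\Psi(u^*)\le\theta LR^2$.

By \eqref{eq:partial} and the optimality of $u^*$, every $u\in\Ball(w_0,2R)$ satisfies $\Psi(u)-\Psi(u^*)\ge\frac{L}{2\chi}\|P_S(u-u^*)\|^2$. Since $R\sqrt{2\chi\theta}=\varrho/16$, every low point satisfies
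\begin{equation}\label{eq:tube}
\|P_S(w-u^*)\|\le\varrho/16,\qquad\|P_S(u_h(w)-u^*)\|\le\varrho/16.
\end{equation}

\emph{Step 2: epochs.} Call a round \emph{eligible} if it starts at a low point that is not $(h,V)$-settled. When an eligible round starts at time $a$ and no epoch is open, open an \emph{epoch} with anchor $w_a$. The epoch closes at the first time $e$ with $\|w_e-w_a\|>\varrho$, or at the end of the batch.

For such an epoch put $u=u_h(w_a)$. By \eqref{eq:tube},
\[
\|P_S(w_a-u)\|\le\varrho/8,\qquad\|P_W(w_a-u)\|\ge h/8-\varrho/8\ge h/9.
\]
Let $v$ be the unit vector along $P_W(w_a-u)$, and put $V'=V\cap v^\perp$. Then $V'\in\mathcal V_j$.

Every eligible round starts in an open epoch, whose $V'$ is already determined at that time. So its probe succeeds for $V'$ with conditional probability at least $p$. Call an eligible round \emph{productive} if its probe ends at a point that is $(V',\zeta)$-transversal but not $(V,\zeta/32)$-transversal. At that point $|\ip{\nu}{v}|\ge9\zeta/10$. If this point $w$ lies in $\Ball(w_a,\varrho)$, then
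\[
|\ip{\nu}{w-u}|\ge\frac{9\zeta}{10}\cdot\frac h9-\frac{\zeta h}{32}-\frac\varrho8-\varrho\ge\varrho.
\]
Since $\Psi(u)\le\Psi(w)$, \eqref{eq:minty} fixes the sign:
\begin{equation}\label{eq:gain}
\ip{\nu}{w-u}\ge\varrho.
\end{equation}

\emph{Step 3: there are few epochs.} Apply Lemma~\ref{lem:fejer} with $P=I$, budget $\bar\sigma$ and $\delta=p/8$. The error term in \eqref{eq:fejer} is at most $(\varrho/6)^2$. In this step and the next, assume that the conclusion of that lemma holds and that $\mathcal A$ does not occur.

Let $a<a'$ be the opening times of two epochs, and let $e\le a'$ be the closing time of the first. Let $w_c$ have the least value of $\Psi$ among $w_a,\dots,w_{a'}$. Use \eqref{eq:minty} and \eqref{eq:fejer} with reference point $w_c$, first from $c$ to $a'$ and then from $a$ to $e$. This gives
\[
\|w_{a'}-w_c\|\le\varrho/6,\qquad\|w_e-w_c\|\le\|w_a-w_c\|+\varrho/6.
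\]
Therefore $\varrho<\|w_e-w_a\|\le2\|w_a-w_{a'}\|+\varrho/2$, so the anchors are more than $\varrho/4$ apart. By \eqref{eq:tube}, their projections onto $S^\perp$ are more than $\varrho/8$ apart. These projections lie in a $q$-dimensional ball of radius $R$. Hence there are at most $(17R/\varrho)^q$ epochs.

\emph{Step 4: few rounds are productive or start high.} Apply \eqref{eq:fejer} over one epoch with $u=u_h(w_a)$. All terms of the sum are nonnegative, and the sum is at most $h^2$. At most one round that starts in the epoch has its last step outside it. Each other productive round contributes at least $\Delta\varrho$ through its last step, by \eqref{eq:gain}. So at most $1+h^2/(\Delta\varrho)\le2h^2/(\Delta\varrho)$ productive rounds start in the epoch.

Next apply \eqref{eq:fejer} over the whole batch with $u=u^*$. Again all terms are nonnegative, and the sum is at most $3R^2$. A round that starts at a high point contributes at least $\Delta\theta R$ through its first step. So there are at most $3R/(\theta\Delta)$ such rounds. Altogether, at most $Q/\Delta\le pN/8$ rounds are productive or start high.

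\emph{Step 5.} Let $\mathcal G$ be the event that $\mathcal S$ fails and that round $\iota$ is either not eligible, or is eligible and its probe succeeds for $V'$. By Step~2, $\Prob(\mathcal G)\ge p(1-\Prob(\mathcal S))$.

A probe that moves farther than $2R$ from its start forces $\mathcal A$. So if $\mathcal G$ occurs but $\mathcal A$ and $\mathcal T$ do not, round $\iota$ is productive or starts high. By Step~4 and the failure probability in Step~3,
\[
p(1-\Prob(\mathcal S))\le\Prob(\mathcal A)+\Prob(\mathcal T)+p/8+p/8.
\]
This proves the lemma.
\end{proof}

A settled point traps the iterates until a transversal gradient appears. This lets a sweep descend through all scales.

\begin{lemma}\label{lem:sweep}
Assume Proposition~\ref{prop:probe} for $j$. Let $V\in\mathcal V_{j+1}$ and $h\le2^M\eps_0/L$. If $\mathcal W_j(h)$ starts at an $(h,V)$-settled point, then with probability at least $1/2$ it visits a terminal point or a $(V,2\zeta_{j+1})$-transversal point.
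\end{lemma}

\begin{proof}
Call such a visit a \emph{hit}, and put $\zeta'=2\zeta_{j+1}$. Then $\zeta'\le\zeta_j/32$ and $\zeta'\Lambda_j\le1/768$. Let $\tau_0=0$, and let $\tau_{l+1}$ be the first time in stage $l$ at which the iterate is $(h_{l+1},V)$-settled, if there is one. We discard two events for each $l<M$.

First, suppose $\tau_l$ exists. The steps from $\tau_l$ to the end of stage $l$ have budget $\sqrt5\gamma h_l$ and length at most $3\Lambda_jh_l$. Apply Lemma~\ref{lem:fejer} to them, conditionally on the past, with $P=P_V$, center $w_{\tau_l}$, radius $h_l$ and $\delta=1/(4M)$. Discard its failure event.

Second, by Lemma~\ref{lem:batch}, each batch of stage $l$ does at least one of three things with conditional probability at least $p_j/4$: it produces a hit, it moves farther than $2h_l$ from its start, or it visits an $(h_{l+1},V)$-settled point. Discard the event that no batch of the stage does so. Its probability is at most $(1-p_j/4)^{\ell_j}\le1/(4M)$.

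The discarded events have total probability at most $1/2$. Outside them, suppose that there is no hit. We show by induction that every $\tau_l$ exists.

Given $\tau_l$, put $u=u_{h_l}(w_{\tau_l})$. While the iterates remain in $\Ball(w_{\tau_l},h_l)$, \eqref{eq:minty} gives
\[
\ip{\nu_k}{P_V(w_k-u)}\ge-\|P_{V^\perp}\nu_k\|\,\|w_k-u\|\ge-2\zeta'h_l.
\]
Suppose the first exit from this ball occurs at a time $e$ no later than the end of stage $l$. Then \eqref{eq:fejer} and \eqref{eq:noise} give
\begin{align*}
\|P_V(w_e-u)\|^2&\le\Bigl(\frac1{64}+12\zeta'\Lambda_j+\frac{7\sqrt5}{512}\Bigr)h_l^2\le\frac{h_l^2}{16},\\
\|P_{V^\perp}(w_e-w_{\tau_l})\|&\le\Bigl(3\zeta'\Lambda_j+\frac{\sqrt5}{512}\Bigr)h_l\le\frac{h_l}8.
\end{align*}
Since $\|P_V(w_{\tau_l}-u)\|\le h_l/8$, we get $\|w_e-w_{\tau_l}\|\le h_l/2$, a contradiction. So no batch of stage $l$ moves farther than $2h_l$, and $\tau_{l+1}$ exists.

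Finally, $h_M\le\eps_0/L$, so $w_{\tau_M}$ is a hit by Lemma~\ref{lem:bottom}. This contradiction completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:probe}]
If $S\ne\{0\}$, then $\mathcal V_0$ is empty. If $S=\{0\}$, its only member is $V=\{0\}$, and every nonterminal point is $(V,1)$-transversal. This settles $j=0$.

Assume the statement for $j$, let $V\in\mathcal V_{j+1}$, and take the events of Lemma~\ref{lem:batch} for $\mathcal B_j(R,\sigma/2,\sigma/2)$. The first two modes of $\mathcal P_{j+1}$ succeed with probabilities at least $\Prob(\mathcal A)$ and $\Prob(\mathcal T)$.

In the third mode, Lemma~\ref{lem:sweep} shows that the uninterrupted sweep contains a hit with probability at least $\Prob(\mathcal S)/2$. If the hit is terminal, the choice $J=K_j+1$ succeeds. Otherwise some marked point is $(V,\zeta_{j+1})$-transversal; in variant (a) this uses $V^\perp\subseteq S^\perp$. The index of that mark then succeeds. Since $J$ is independent of the uninterrupted sweep, the success probability is at least
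\[
\frac13\Bigl(\Prob(\mathcal A)+\Prob(\mathcal T)+\frac{\Prob(\mathcal S)}{2(K_j+1)}\Bigr)\ge\frac{p_j}{8(K_j+1)}=p_{j+1}.\qedhere
\]
\end{proof}

We can now bound the complexity of the nested rule.

\begin{theorem}\label{thm:sgd}
Let $\Psi$ be convex with an $L$-Lipschitz gradient, satisfy \eqref{eq:partial}, and have a minimizer $w^*\in\Ball(w_0,R)$. Let $2^M\ge LR/\eps_0$. With probability at least $1-\delta$, the process \eqref{eq:sgd} under the nested rule stays in $\Ball(w^*,2R)$ and stops at a point with $\|\nabla\Psi\|\le\eps_0$. The number of steps is at most
\begin{equation}\label{eq:count}
M^D\bigl(4B\chi\ln(4M/\delta)\bigr)^{C}\ \text{ in variant (a)},\qquad
\bigl(4B\chi M\ln(2/\delta)\bigr)^{C}\ \text{ in variant (b)},
\end{equation}
where $C$ depends only on $q$.
\end{theorem}

\begin{proof}
The $\ell$ probes in \eqref{eq:rule} have total budget $R/(10\kappa(\delta/2))$. Apply Lemma~\ref{lem:fejer} with $P=I$, radius $3R$ and $u=w^*$. With probability at least $1-\delta/2$, we have $\|w_k-w^*\|^2\le3.1R^2$ up to and including the first exit from $\Ball(w_0,3R)$. Hence there is no exit, all iterates lie in $\Ball(w^*,2R)$, and no probe moves farther than $4R$.

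No point is transversal to $E\in\mathcal V_D$. So, on this event, a probe that succeeds for $E$ visits a terminal point. By Proposition~\ref{prop:probe}, all $\ell$ probes fail with probability at most $(1-p_D)^\ell\le\delta/2$.

It remains to count steps. Put $H=4B\chi\ln(4M)$ in variant (a) and $H=4B\chi M$ in variant (b). Let $C$ denote constants that depend only on $q$ and $j$. We claim that $\zeta_j,p_j\ge H^{-C}$, and that $\mathcal P_j(R,\sigma)$ has
\begin{equation}\label{eq:sizes}
\text{length at most }R(HR/\sigma)^C\qquad\text{and at most }M^j(HR/\sigma)^C\text{ steps}.
\end{equation}
This is trivial for $j=0$. If it holds for $j$, then $N$ and $R/\Delta$ in \eqref{eq:batch} are at most $(HR/\sigma)^C$. So $\mathcal B_j(R,h,\sigma)$ also satisfies \eqref{eq:sizes}.

For the batches of a sweep, $R/\sigma=2\sqrt{\ell_j}/\gamma\le H^C$. Hence $\Lambda_j\le H^C$, $\zeta_{j+1}\ge H^{-C}$, and a sweep has at most $M^{j+1}H^C$ steps. It follows that $K_j\le H^C$: in variant (a) from its formula, and in variant (b) because $M\le H$. So $p_{j+1}\ge H^{-C}$.

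A probe $\mathcal P_{j+1}$ uses at most one batch and one sweep, and the sweep has length at most $\Lambda_j\sigma$. This proves the claim for $j+1$. Taking $j=D\le q+1$ in \eqref{eq:rule} gives \eqref{eq:count}.
\end{proof}

\begin{remark}
Take $B=1$, $\xi_k=\nu_k$ and $S=\{0\}$. Then Theorem~\ref{thm:sgd} concerns plain gradient descent with positive random stepsizes. In fixed dimension $d$ and for fixed $\delta$, it reaches $\Psi-\min\Psi\le2R\eps_0$ in $\log^{d+o(1)}(LR/\eps_0)$ steps, with no growth condition on $\Psi$.
\end{remark}

We now return to the combined problem.

\begin{theorem}\label{thm:main}
Let $\Gamma\ge2$ bound $\|A\|$, $\|A^\dagger\|$, $1/\mu_f$, $1/\mu_g$, $L_g$, $\|\hat y\|$, and the norms of all subgradients of $f$ on $\Ball(\hat x,\eps)$. In each of the following two cases, Algorithm~\ref{alg:main} returns $x$ with $\|x-\hat x\|\le\eps$ with probability at least $1-2\delta$. It uses at most twice the number \eqref{eq:count} of iterations, with $M=O(\log(\Gamma/\eps))$.
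\begin{enumerate}
\item[(i)] With no further assumption, take $S=\{0\}$, $\chi=1$ and $q=D=d$.
\item[(ii)] Suppose $f(x)=f_0(x)+\phi(Zx)$, where $f_0$ is convex with an $L_0$-Lipschitz gradient, $\phi$ is finite and convex, and $\operatorname{rank}Z\le q_1$. For any integer $q_2\ge0$ with $q=q_1+q_2<d$, take $D=q+1$ and
\[
\chi=\max\Bigl\{\frac{L_0}{\mu_f},\frac{L_g}{\mu_g}\Bigr\}\frac{\sigma_1^2(A)}{\sigma_{d-q_2}^2(A)}.
\]
Here $S$ is spanned by $d-q$ leading eigenvectors of $A^\top A$ for $\Psi_z$, and of $AP_{\ker Z}A^\top$ for $\Psi_x$. Only variant (a) needs to know $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
The gradients of the functions \eqref{eq:duals} are Lipschitz with constants $L=\|A\|^2/\mu_g$ and $L=\|A\|^2/\mu_f$. Both are at most $\Gamma^3$, so $2^M\ge LR/\eps_0$.

\emph{Condition \eqref{eq:partial}.} It is trivial in case (i). In case (ii), it holds for $\Psi_z$ because $g^*$ is $1/L_g$-strongly convex. For $\Psi_x$, let $A^\top w\in\partial f(x)$ and $A^\top w'\in\partial f(x')$. The subgradients of $\phi(Z\,\cdot)$ are monotone and orthogonal to $\ker Z$, and $\nabla f_0$ is cocoercive. Hence
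\[
\ip{\nabla\Psi_x(w)-\nabla\Psi_x(w')}{w-w'}\ge\frac{\|\nabla f_0(x)-\nabla f_0(x')\|^2}{L_0}\ge\frac{\|P_{\ker Z}A^\top(w-w')\|^2}{L_0}.
\]
The matrix $AP_{\ker Z}A^\top$ differs from $AA^\top$ by a matrix of rank at most $q_1$. By Weyl's inequality, its $d-q$ leading eigenvalues are at least $\sigma_{d-q_2}^2(A)$. This gives \eqref{eq:partial}.

\emph{The auxiliary iterates.} The minimizer $A^\dagger\hat y$ of $\Psi_z$ has norm at most $R$. By Theorem~\ref{thm:sgd}, with probability at least $1-\delta$ the first phase ends with $\|A^\top z\|\le\eps_0$. Put $y=b-z^*$. Strong convexity of $g^*$ and $A^\top\nabla g^*(b-\hat y)=0$ give $\|y-\hat y\|^2/L_g\le\ip{A^\top z}{A^\dagger(\hat y-y)}$. Therefore
\[
\|y-\hat y\|\le\Gamma^2\eps_0.
\]

\emph{The primary iterates.} Let $x^\circ$ minimize $f$ subject to $Ax=y$. Since $f$ is finite, there are $\hat w,w^\circ\in\mathcal R(A)$ with $A^\top\hat w\in\partial f(\hat x)$ and $A^\top w^\circ\in\partial f(x^\circ)$, and $w^\circ$ minimizes $\Psi_x$. The point $x'=\hat x+A^\dagger(y-\hat y)$ satisfies $Ax'=y$ and $\|x'-\hat x\|\le\Gamma^3\eps_0\le\eps$. Thus
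\[
\frac{\mu_f}2\|x^\circ-\hat x\|^2\le f(x^\circ)-f(\hat x)-\ip{\hat w}{y-\hat y}\le f(x')-f(\hat x)-\ip{A^\top\hat w}{x'-\hat x}\le2\Gamma^4\eps_0.
\]
So $\|x^\circ-\hat x\|\le\eps$, and consequently $\|w^\circ\|,\|\hat w\|\le\Gamma^2=R$.

By Theorem~\ref{thm:sgd}, with conditional probability at least $1-\delta$ the second phase ends with $\|Ax-y\|\le\eps_0$ and $x^*=A^\top w$, where $\|w\|\le3R$. Strong convexity of $f$ now gives
\[
\|x-\hat x\|^2\le\Gamma\ip{w-\hat w}{Ax-\hat y}\le4\Gamma^3(1+\Gamma^2)\eps_0\le\eps^2.\qedhere
\]
\end{proof}

\begin{remark}
For sparse least squares, the subgradients in Theorem~\ref{thm:main} have norm at most $\lambda\sqrt n+\|\hat x\|+1$. The bound in case (i) is thus polylogarithmic in $\lambda$. It involves neither the smallest nonzero entry of $\hat x$ nor the column submatrices of $A$. For minimum-norm least squares, case (ii) applies with $q_1=0$, and the $q_2$ smallest singular values enter only through $M$.
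\end{remark}

\section{Optimality of the Exponent}\label{sec:lower}
Take $A=I_d$ as a single row block, $b=0$ and $g=\frac12\|\cdot\|^2$. Then $\hat x=0$ and $z_k=0$, and \eqref{eq:iteration} is gradient descent on $\Psi=f^*$, with $w_k=x_k^*$ and $x_k=\nabla\Psi(w_k)$.

Call a relaxation rule \emph{local} if it obtains information about $f$ only from the values and derivatives of $f^*$ at the iterates so far. It may be randomized, have unlimited memory, and choose parameters of either sign. The nested rule is local, as are the adaptive rule and the residual-model line search of \cite{DXYY}.

\begin{theorem}\label{thm:lower}
For every $d$ there is $c>0$ such that the following holds for all sufficiently small $\eps$. There is a random smooth $1$-strongly convex function $f$ on $\R^d$, with $\|\nabla f\|\le2$ on $\Ball(0,\eps)$, such that every local rule has probability at most $1/4$ of producing an index $k$ with
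\[
\|x_k-\hat x\|\le\eps,\qquad\max_{i\le k}\|x_i^*\|\le\eps^{-c},\qquad k\le c\Bigl(\frac{\ln(1/\eps)}{\ln\ln(1/\eps)}\Bigr)^d.
\]
\end{theorem}

For these instances Theorem~\ref{thm:main}(i) applies with $\Gamma=2$, and its proof gives $\|x_k^*\|\le12$ on the event of success. So the bound for variant (a) is matched up to a power of $\ln\ln(1/\eps)$.

The proof hides information at successive scales, as in classical oracle lower bounds \cite{NY}. The additional point is that each significant move in a flat direction forces a new search in the stiffer ones.

\begin{proof}
\emph{Step 1: construction.} Let $N$ be an integer that is large in terms of $d$. Put
\[
T=N^d,\qquad\tau_l=N^{-(d+3)l},\qquad j(l)=\lceil l/(4N)\rceil,\qquad\rho_j=\tau_{4Nj},\qquad\rho=\rho_d.
\]
Let $\pi_j:\R^d\to\R^j$ retain the first $j$ coordinates. Fix smooth functions $\varphi_j$ with compact support in $(-1,1)^j$ such that $\varphi_j(u)=u_j$ on $[-\frac12,\frac12]^j$. With independent coefficients $U_{l,a}$, uniform on $[-1,1]$, define
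\[
F(v)=\frac12\|v\|^2+\frac{c_0}N\sum_{l=1}^{4Nd}\tau_l^2\sum_{a\in\mathbb Z^{j(l)}}U_{l,a}\,\varphi_{j(l)}\Bigl(\frac{\pi_{j(l)}v}{\tau_l}-a\Bigr).
\]
At most $2^d$ bumps of each scale are active at any point. We can therefore choose $c_0=c_0(d)>0$ so that the term of scale $l$ has gradient norm at most $\tau_l/(8Nd)$ and Hessian norm at most $1/(8Nd)$. Then $\frac12I\preceq\nabla^2F\preceq\frac32I$ and $\|\nabla F(v)-v\|\le1$. Separating the scales with $j(l)\le j$ from the others gives
\begin{equation}\label{eq:lip}
|\partial_jF(v)-\partial_jF(v')|\le2\|\pi_j(v-v')\|+\rho_j.
\end{equation}

Let $s_1=\rho^{-5}$, $s_j=s_{j-1}^4$ and $\Sigma=\operatorname{diag}(s_1,\dots,s_d)$. Set
\[
\Psi(w)=F(\Sigma w)/(2s_d^2),\qquad f=\Psi^*.
\]
Choose $N$ maximal with $s_d^{-2}\ge\eps$. Both $\ln s_d$ and $\ln(1/\rho)$ are constant multiples of $N\ln N$. Hence, for a suitable $c$, we have $\eps^{-c}\le1/\rho$, and $T$ exceeds the bound on $k$ in the statement.

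The gradient of $\Psi$ is $1$-Lipschitz, so $f$ is $1$-strongly convex. The minimizer $\nabla f(0)$ of $\Psi$ has norm at most $1$, and $\nabla f$ is $4s_d^2/s_1^2$-Lipschitz. So $\|\nabla f\|\le2$ on $\Ball(0,\eps)$. Write $v_k=\Sigma w_k$.

\emph{Step 2: a small derivative needs a nearby earlier iterate.} We claim that with probability at least $3/4$, for all $k\le T$ and $1\le l\le4Nd$, and with $j=j(l)$,
\begin{equation}\label{eq:fresh}
|\partial_jF(v_k)|\le4\tau_{l+1}\quad\Longrightarrow\quad\|\pi_j(v_k-v_i)\|\le2\sqrt d\,\tau_l\ \text{ for some }i<k.
\end{equation}
Fix $k$, $l$ and the randomness of the rule. Let $\mathcal E_a$ be the event that $a$ is the lattice point nearest to $\pi_jv_k/\tau_l$, with ties broken in a fixed way, and that none of $v_0,\dots,v_{k-1}$ lies in the support of the bump $(l,a)$. These events are disjoint. One of them occurs whenever the right side of \eqref{eq:fresh} fails.

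Changing $U_{l,a}$ does not change the trajectory up to and including its first entry into that support. So $\mathcal E_a$ does not depend on $U_{l,a}$, and on $\mathcal E_a$ neither does $v_k$. Given the other coefficients, $\partial_jF(v_k)$ is then a constant plus $c_0\tau_lU_{l,a}/N$. Hence \eqref{eq:fresh} fails for this pair $(k,l)$ with probability at most $4N^{-d-2}/c_0$. A union bound gives total failure probability $O(1/N)$. From now on assume \eqref{eq:fresh}.

\emph{Step 3: clusters.} Suppose $k\le T$ and $|\partial_jF(v_k)|\le\rho$. We claim that there are $2N$ earlier iterates whose $\pi_j$-images are pairwise at least $\rho_j$ apart and lie within $\rho_{j-1}/8$ of $\pi_jv_k$.

There are $2N$ odd indices $l$ with $j(l)=j$. For each of them, let $k'$ be the first time with $\|\pi_j(v_{k'}-v_k)\|\le\tau_{l+1}$. By \eqref{eq:lip}, $|\partial_jF(v_{k'})|\le4\tau_{l+1}$. By \eqref{eq:fresh} and the minimality of $k'$, some $i<k'$ satisfies
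\[
\tau_{l+1}<\|\pi_j(v_i-v_k)\|\le3\sqrt d\,\tau_l.
\]
For large $N$ these annuli are at least $\rho_j$ apart and have outer radii at most $\rho_{j-1}/8$. This proves the claim.

\emph{Step 4: flat coordinates rarely move.} Let $j\ge2$, and suppose $\|w_k\|,\|w_{k+1}\|\le1/\rho$ and $|\partial_jF(v_k)|>\rho$. The step has the form $w_{k+1}-w_k=-t\Sigma\nabla F(v_k)$. Its $j$-th coordinate shows that $|t|\le2/(\rho^2s_j)$. For $i<j$ we have $|\partial_iF(v_k)|\le2s_{j-1}/\rho$. So the $i$-th coordinate of $v$ changes by at most $4s_{j-1}^3/(\rho^3s_j)\le4\rho^2$. For large $N$ this gives
\begin{equation}\label{eq:drift}
\|\pi_{j-1}(v_{k+1}-v_k)\|\le\rho/(4T).
\end{equation}

\emph{Step 5: counting.} Suppose that an index $k\le T$ as in the theorem exists. Let $n_j$ be the largest number of iterates among $v_0,\dots,v_k$ whose $\pi_j$-images are pairwise at least $\rho_j$ apart. From $\|\nabla\Psi(w_k)\|\le s_d^{-2}$ we get $|\partial_1F(v_k)|\le2/s_1\le\rho$. Step~3 gives $n_1\ge2N$.

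For $j\ge2$, take $n_{j-1}$ iterates that attain this maximum for $j-1$. Let $v_i$ be any of them except the latest. A later iterate is at $\pi_{j-1}$-distance at least $\rho_{j-1}$ from $v_i$. By \eqref{eq:drift}, there is then a first index $i'\in[i,k)$ with $|\partial_jF(v_{i'})|\le\rho$, and $\|\pi_{j-1}(v_{i'}-v_i)\|\le\rho/4$.

Step~3, applied at $i'$, yields a cluster of $2N$ iterates within $\pi_{j-1}$-distance $3\rho_{j-1}/8$ of $v_i$. Different clusters are at least $\rho_{j-1}/4\ge\rho_j$ apart. Therefore
\[
n_j\ge2N(n_{j-1}-1)\ge Nn_{j-1}.
\]
It follows that $k+1\ge n_d\ge2N^d>T+1$, a contradiction.
\end{proof}

\begin{remark}
The function $\Psi$ above satisfies \eqref{eq:partial} with $L=1$, $\chi=4$ and $S$ the last coordinate axis, so that $q=d-1$. Hence the exponent $q+1$ in Theorem~\ref{thm:sgd} is also optimal, in the same class of rules.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
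For a fixed matrix, adaptive relaxation alone reduces the worst-case complexity of the RABEBK iteration from polynomial to polylogarithmic in $1/\eps$, and no error bound is needed. For one block and local rules with bounded dual iterates, the optimal exponent of the logarithm is the rank.

The constant $C$ in \eqref{eq:count} grows very quickly with $q$, and we do not propose the nested rule as a practical solver. It remains open whether a simple rule attains the same exponent with moderate constants, and whether the lower bound survives without the restriction on the dual iterates.

\end{document}
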